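\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eKinf}{\mathrm{KL}^{\varepsilon}_{\inf}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Nmin}{N_{\min}}
\newcommand{\corby}{\odot_{\varepsilon}}
\newcommand{\crimed}{\texttt{CRIMED}}
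\newcommand{\clip}{\texttt{ClipUCB}}

\title{Clipped Likelihood Ratios: A Short Proof of Optimal Regret\\
for Bandits with Unbounded Stochastic Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit regret minimisation for Gaussian bandits in which each observation
is replaced, with a known probability $\varepsilon<\frac12$, by a draw from an
arbitrary distribution. The main theorem of Agrawal, Mathieu, Basu and Maillard
is a finite-sample, asymptotically optimal regret bound for their median-based
algorithm, \crimed. We give a short, self-contained proof of this bound for a
different algorithm, built on Huber's clipped likelihood ratio. The result
covers the same instances and corruptions, has the same leading constant, and
reduces the remainder to $O(\log\log T)$. Beyond one elementary lemma, the proof
needs only Markov's inequality and linearity of expectation. The algorithm has
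to change, because the theorem is false as stated: we exhibit a fixed corruption
under which \crimed{} has regret $\Omega(\sqrt T)$. We also prove the stated
inequality for \crimed{} with longer forced exploration, show that no length
makes it optimal, and rederive the matching lower bound.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, an algorithm repeatedly chooses among $K\ge2$
unknown reward distributions $\mu=(\mu_1,\dots,\mu_K)$, called arms, and tries to
earn as much as the best of them would. We consider this problem under
\emph{unbounded stochastic corruption}. In round $n$ the algorithm pulls an arm
$A_n$ and earns an independent reward drawn from $\mu_{A_n}$. Its observation
$X_n$ is this reward with probability $1-\varepsilon$, and is otherwise drawn
from an unrestricted distribution $H_{A_n,n}$. The level
$\varepsilon\in(0,\frac12)$ and the horizon $T$ are known.

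\citet{AMBM} identified the divergence that governs this problem and proposed
an algorithm, \crimed, to attain the resulting lower bound for Gaussian arms.
Their analysis differentiates an implicitly defined divergence, develops
concentration inequalities for the median and for the empirical divergence, and
controls three families of bad events. Our aim is a proof that needs none of
these steps. All our statements about that paper refer to its arXiv version.

\medskip\noindent\textbf{Regret.}
Let $m_a=m(\mu_a)$ be the mean of arm $a$, and put $m^*=\max_a m_a$ and
$\Delta_a=m^*-m_a$. Let $N_a(n)$ count the pulls of $a$ in the first $n$ rounds.
The expected regret is $\sum_a\Delta_a\E[N_a(T)]$, so we state all results in
terms of $\E[N_a(T)]$.

\medskip\noindent\textbf{Notation.}
We write $\cP(\R)$ for the distributions on $\R$, $\cG$ for the unit-variance
Gaussians, $\varphi$ and $\Phi$ for the standard Gaussian density and
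distribution function, and $x_+=\max(x,0)$. Put
$\eta\corby H=(1-\varepsilon)\eta+\varepsilon H$. A corruption that is constant
in time is denoted by $\mathbf H=(H_a)_a$, and a general one by
$\mathbf H_T=(H_{a,n})_{a,n}$. The corruption neighbourhood of a Gaussian is
$\cB(x)=\{\mathcal N(x,1)\corby H:H\in\cP(\R)\}$. For $d\ge0$, define
\[
k(d)=\inf_{P\in\cB(-d),\;Q\in\cB(0)}\KL(P,Q),\qquad
\Dmin=2\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),\qquad
B=\log\frac{1-\varepsilon}{\varepsilon}.
\]
By translation, $k(d)$ is the quantity
$\mathrm{kl}^\varepsilon_{\cG}(x,x+d)$ of \citet{AMBM}. An instance in $\cG^K$
is \emph{separated} if every suboptimal arm has $\Delta_a>\Dmin$.

\subsection{Contributions}

The main theorem of \citet[Theorem~2]{AMBM} asserts that, on a separated
instance, \crimed{} satisfies
\begin{equation}\label{eq:claim}
\E[N_a(T)]\le \Nmin+
\frac{\log T}{k(\Delta_a)-2\delta(\Delta_a+\delta+\Dmin)}
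+O\big((\log T)^{0.99}\big)
\end{equation}
for each suboptimal arm $a$. Here $\delta^{-2}=\log(1+\log(1+\log T))$, and
$\Nmin=o(\log T)$ is the number of forced pulls of each arm. We address two
questions.

\smallskip
\noindent$\bullet$ \emph{Is there a short proof that the guarantee
\eqref{eq:claim} can be achieved?}\\
\noindent$\bullet$ \emph{Does \crimed{} itself achieve it?}

\begin{enumerate}
\item \emph{A Short Proof of the Regret Bound:}
We define an optimistic algorithm, \clip, and prove that
$\E[N_a(T)]\le\log T/k(\Delta_a)+O(\log\log T)$ for every
$\varepsilon\in(0,\frac12)$ and every time-varying corruption
(Theorem~\ref{th:upper}). This implies \eqref{eq:claim}. The whole proof consists
of Appendices~\ref{app:score} and~\ref{app:upper}, and it uses no result of
\citet{AMBM}.

\item \emph{A Counterexample to the Original Statement:}
We do not prove \eqref{eq:claim} for \crimed{} as originally tuned, because that
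statement is false for every $\varepsilon$
(Proposition~\ref{prop:counter}). Longer forced exploration restores the
inequality (Proposition~\ref{prop:repair}), but no choice of $\Nmin$ restores
asymptotic optimality.

\item \emph{A Matching Lower Bound:}
We give a brief proof of the generic lower bound (Theorem~\ref{th:lower}). We
then show that the constant $1/k(\Delta_a)$ cannot be improved even by algorithms
that are designed only for separated instances (Proposition~\ref{prop:lower}).
\end{enumerate}

\subsection{Related work}

The argument combines known ideas from three areas.

\medskip\noindent\textbf{Optimal bandit algorithms.}
The change-of-measure lower bound, and the use of upper confidence bounds to
attain it, go back to \citet{LR} and \citet{BK}; see also \citet{Cappe}.
\crimed{} descends from the IMED algorithm of \citet{HT}. We count pulls by
dividing a threshold plus an overshoot by a drift, as in the sequential analysis
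of \citet{Wald}. Recently, \citet{Ramdas} characterised optimal regret for
i.i.d.\ arms by the growth of e-processes. \citet{JZ} bound regret by expected log
evidence in a model with bounded, budgeted shifts of the means. Our accounting is
of the same kind. The fragility of optimised algorithms to an unlucky start of
the best arm, which drives our counterexample, is studied by \citet{FG}.

\medskip\noindent\textbf{Robust testing.}
The least favourable pair and its clipped likelihood ratio are due to
\citet{Huber65}, and \citet{Huber68} derived confidence limits from such tests.
\citet{WR} built robust confidence sequences from supermartingales.
\citet{SR24,SR26} explain how Huber's ratio yields a supermartingale under
adaptive contamination, and why the ratio of a least favourable pair has the
optimal worst-case growth rate. Lemma~\ref{lem:score} is a Gaussian case of these
facts, and we prove it directly.

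\medskip\noindent\textbf{Bandits with contaminated observations.}
\citet{ABM} study best-arm identification, while \citet{NT} and \citet{BMM} analyse
robust UCB algorithms without the exact constant. The closest work is
\citet{AMBM}, to which we owe the divergence $k$, its link with Huber's pair, and
the form of the lower bound. That paper evaluates the divergence of the pair at
estimated locations. We apply the likelihood ratio of the pair to the
observations themselves, and this is the source of the simplification.

\section{Lower bound and Huber's score in corrupted neighbourhoods}\label{sec:lower}

This section establishes the benchmark for the regret and introduces the one
lemma on which the upper bound rests.

\subsection{A problem-dependent lower bound}

\begin{definition}[Uniformly-good algorithm]
An algorithm is \emph{uniformly-good} on a set of instances if
$\sup_{\mathbf H_T}\E_{\mu\corby\mathbf H_T}[N_a(T)]=o(T^\alpha)$ for every $\mu$
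in the set, every suboptimal arm $a$ of $\mu$, and every $\alpha>0$.
\end{definition}

For a class $\cL$ of distributions with finite means, let
\[
\eKinf(\eta,x;\cL)=\inf\{\KL(\eta\corby H,\kappa\corby H'):
\kappa\in\cL,\ m(\kappa)>x,\ H,H'\in\cP(\R)\}.
\]
We use the conventions $\inf\emptyset=1/0=\infty$ and $1/\infty=0$.

\begin{theorem}[Lower bound]\label{th:lower}
If an algorithm is uniformly-good on $\cL^K$, then for every $\mu\in\cL^K$ and
every suboptimal arm $a$,
\[
\liminf_{T\to\infty}\frac{\sup_{\mathbf H}\E_{\mu\corby\mathbf H}[N_a(T)]}{\log T}
\ge\frac1{\eKinf(\mu_a,m^*;\cL)}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, applies the classical argument to the laws
of the observations. \citet[Theorem~1]{AMBM} write $m(\kappa)\ge x$ in the
infimum. For Gaussians this gives the same value, by Lemma~\ref{lem:score}(c)
below. For general classes the strict inequality is needed
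(Remark~\ref{rem:strict}).

\subsection{Huber's pair and the clipped score}

The log-likelihood ratio of $\mathcal N(-d,1)$ to $\mathcal N(0,1)$ is
$-dx-d^2/2$. When it is clipped at the right level, it separates the two
corruption neighbourhoods at rate $k(d)$.

\begin{lemma}[Clipped score]\label{lem:score}
For each $d>\Dmin$ there is $b_d\in(0,B]$ such that
\[
\ell_d(x)=\max\big\{-b_d,\ \min\{b_d,\ -dx-d^2/2\}\big\}
\]
has the following properties, for every $\Delta\ge0$.
\begin{enumerate}
\item[(a)] $\E_Q[e^{\ell_d}]\le1$ for all $Q\in\cB(0)$.
\item[(b)] $\E_P[\ell_d]\ge k(d)-d\,(d-\Delta)_+$ for all $P\in\cB(-\Delta)$.
\item[(c)] $k(\Delta)\ge k(d)-d\,(d-\Delta)_+$, and $k(d)>0$.
\end{enumerate}
\end{lemma}

Huber's pair places each corruption where the score is extreme, so no other
corruption can do more harm. Appendix~\ref{app:score} turns this observation into
a proof. The level $b_d$ is the root of a monotone equation in one variable.

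\subsection{The case of separated Gaussian instances}

The function
\begin{equation}\label{eq:common}
x\mapsto(1-\varepsilon)\max\{\varphi(x-y),\ \varphi(x-y+\Dmin)\}
\end{equation}
has integral $2(1-\varepsilon)\Phi(\Dmin/2)=1$. It is therefore the density of a
member of $\cB(y)\cap\cB(y-\Dmin)$. Hence the instance with means
$(0,-\Dmin,\dots,-\Dmin)$ can be made indistinguishable from its permutations,
and no algorithm is uniformly-good on all of $\cG^K$. The appropriate benchmark
is the following.

\begin{proposition}[Lower bound for separated instances]\label{prop:lower}
If an algorithm is uniformly-good on the separated instances, then for every
separated $\mu$ and every suboptimal arm $a$,
\[
\liminf_{T\to\infty}\frac{\sup_{\mathbf H}\E_{\mu\corby\mathbf H}[N_a(T)]}{\log T}
\ge\frac1{k(\Delta_a)}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:gauss}, uses \eqref{eq:common} to lower the optimal
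arms without changing their observations. This keeps the alternative instance
separated.

\section{\clip: Algorithm and analysis}\label{sec:algo}

We now turn the score into an index and bound the regret of the resulting
algorithm.

\subsection{Algorithm design: Optimism with clipped scores}

The evidence against the hypothesis $m_a=y$, in favour of $m_a\le y-d$, is
\[
S_{a,n}(y,d)=\sum_{s=1}^n\mathbf 1\{A_s=a\}\,\ell_d(X_s-y).
\]
Since the gaps are unknown, the algorithm tries a grid of values of $d$. The index
of an arm is the smallest mean that the evidence rules out.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1:} \clip{} for unit-variance Gaussian bandits

\smallskip
\textbf{Input:} horizon $T\ge2$, corruption level $\varepsilon$, number of arms $K$.

\smallskip
Set $J=\lceil\log T\rceil$, \ $D=\{\Dmin+j/J:j=1,\dots,J^2\}$ \ and \
$\beta=\log(TJ^2)$.

\smallskip
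For $n=1,\dots,T$, pull any arm $A_n\in\arg\max_a U_a(n-1)$, where
\[
U_a(n)=\inf\Big\{y\in\R:\ \max_{d\in D}S_{a,n}(y,d)\ge\beta\Big\}
\in\R\cup\{\infty\}.
\]
\end{minipage}}
\end{center}

Each $S_{a,n}(y,d)$ is continuous and non-decreasing in $y$. The index can thus be
found by bisection, and
\begin{equation}\label{eq:dual}
U_a(n)\le y\quad\Longleftrightarrow\quad\max_{d\in D}S_{a,n}(y,d)\ge\beta.
\end{equation}

\subsection{Theoretical results: Regret upper bound and optimality}

\begin{theorem}[Finite-sample regret upper bound]\label{th:upper}
Let $\varepsilon\in(0,\frac12)$, $\mu\in\cG^K$ and $T\ge2$. Under any corruption
$\mathbf H_T$, for every arm $a$ and every $d\in D$ with $d\le\Delta_a$, \clip{}
satisfies
\begin{equation}\label{eq:main}
\E[N_a(T)]\le\frac{\log T+2\log J+2B}{k(d)}.
\end{equation}
In particular, if $\Delta_a>\Dmin$ and
$J\ge\max\{\Delta_a,\ (\Delta_a-\Dmin)^{-1},\ 2\Delta_a/k(\Delta_a)\}$, then
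\begin{equation}\label{eq:main2}
\E[N_a(T)]\le\frac{\log T+2\log J+2B}{k(\Delta_a)-\Delta_a/J}
=\frac{\log T}{k(\Delta_a)}+O(\log\log T),
\end{equation}
where the implied constant depends only on $\varepsilon$ and $\Delta_a$.
\end{theorem}

The middle term of \eqref{eq:claim} is at least $\log T/k(\Delta_a)$ as soon as its
denominator is positive. So \eqref{eq:main2} implies \eqref{eq:claim}, even with
$\Nmin$ replaced by $0$. It also needs no assumption on the gaps of the other
arms. Together with Proposition~\ref{prop:lower}, it gives the following.

\begin{corollary}[Asymptotic optimality]
\clip{} is uniformly-good on the separated instances. On each of them, every
suboptimal arm $a$ satisfies
\[
\lim_{T\to\infty}\frac{\sup_{\mathbf H_T}\E_{\mu\corby\mathbf H_T}[N_a(T)]}{\log T}
=\frac1{k(\Delta_a)}.
\]
\end{corollary}

The proof of Theorem~\ref{th:upper}, in Appendix~\ref{app:upper}, estimates
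$\E[S_{a,T}(m^*,d)]$ in two ways. Each pull of $a$ adds at least $k(d)$ to it. On
the other hand, while the score is above $\beta$, arm $a$ is pulled only if the
best arm is underestimated, and on average this happens in at most one round.

\section{\crimed: A counterexample and a repair}\label{sec:crimed}

We finally explain why the index had to change. \crimed{} first pulls each arm
$\Nmin$ times, where $1\le\Nmin\le T/K$. In each later round, let $N_a$ be the
current number of observations of arm $a$, let $\Med_a$ be their median, and put
$\Med_*=\max_a\Med_a$. An arm attaining this maximum is the \emph{leader}, and its
index is $\log N_a\le\log T$. Every other arm has index
\[
I_a=N_a\,k(\Med_*-\Med_a+\Dmin)+\log N_a,
\]
and an arm of smallest index is pulled. We need only one consequence:
\begin{equation}\label{eq:rule}
\text{a non-leader $a$ is pulled only if }\quad
N_a\,k(\Med_*-\Med_a+\Dmin)\le\log T.
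\end{equation}
Put $k_\infty=(1-2\varepsilon)B$.

\begin{proposition}[Polynomial regret of \crimed]\label{prop:counter}
Let $\varepsilon\in(0,\frac12)$, and let $\Nmin$ depend only on $T$, $\varepsilon$
and $K$.
\begin{enumerate}
\item[(a)] Suppose that $\limsup_T\Nmin/\log T\le1/k_\infty$, as holds for the
original choice $\Nmin=o(\log T)$. For every $\mu\in\cG^K$ whose unique optimal arm
is $1$, there is a corruption $\mathbf H$, independent of $T$, under which
\crimed{} has $\sum_{a\ne1}\E[N_a(T)]\ge\sqrt T$ for all large $T$.
\item[(b)] Otherwise, $\limsup_T\E[N_a(T)]/\log T>1/k(\Delta_a)$ whenever
$\Delta_a$ is large enough.
\end{enumerate}
\end{proposition}

Part (a) contradicts \eqref{eq:claim}. The reason is that a bare majority of
outliers moves the median as far as the adversary wishes. The index then treats
this event as much less likely than it is, and the best arm is abandoned.
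Appendix~\ref{app:counter} gives the proof.

\begin{remark}[The gap in the original proof]
Appendix~E.4 of \citet{AMBM} bounds the total probability of the events $G_n(a)$ by
$T^2\exp(-\Nmin\delta^2/s_\varepsilon^2)$, with $s_\varepsilon$ a constant. It then
asserts that this is at most $1+(\log T)^{0.99}$. Since $\Nmin=o(\log T)$, the
expression is in fact $T^{2-o(1)}$. That step requires $\Nmin$ of order
$\delta^{-2}\log T$.
\end{remark}

With forced exploration of this order, the inequality has a direct proof, given in
Appendix~\ref{app:repair}.

\begin{proposition}[\crimed{} with longer exploration]\label{prop:repair}
Let $\delta>0$, $\gamma=(1-\varepsilon)\Phi(\Dmin/2+\delta)-\frac12$ and
$\Nmin\ge\gamma^{-2}\log T$. Let $\mu\in\cG^K$, and suppose that
$\Delta_a>\Dmin+2\delta$ and $k(\Delta_a)>2\delta\Delta_a$. Under any corruption
$\mathbf H_T$, \crimed{} satisfies
\[
\E[N_a(T)]\le\Nmin+\frac{\log T}{k(\Delta_a)-2\delta\Delta_a}+2.
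\]
\end{proposition}

As $\delta\to0$, $\gamma$ is of order $\delta$. So \eqref{eq:claim} holds for
\crimed{} with an $\Nmin$ of order $\delta^{-2}\log T$, but this term then dominates
the bound.

\section{Discussion and open questions}

The constant $1/k(\Delta_a)$ identified by \citet{AMBM} is the right one, although
their index does not attain it. Summing Huber's score supplies both the error
probability and the growth rate that the constant requires. The proof uses only
the conditional law of each observation, so it also covers corruptions chosen from
the past and the current action. The cost is computational, since \clip{} evaluates
$\lceil\log T\rceil^2$ scores on the stored observations. We do not know whether a
constant number of running statistics per arm would suffice, or whether the
$\log\log T$ term can be removed.

\begin{thebibliography}{99}\small

\bibitem[Agrawal et~al.(2024)]{AMBM}
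S.~Agrawal, T.~Mathieu, D.~Basu and O.-A.~Maillard.
CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic
corruption. arXiv:2309.16563; \emph{ALT}, PMLR 237:74--124, 2024.

\bibitem[Altschuler et~al.(2019)]{ABM}
J.~Altschuler, V.-E.~Brunel and A.~Malek.
Best arm identification for contaminated bandits. \emph{JMLR}, 20, 2019.

\bibitem[Basu et~al.(2022)]{BMM}
D.~Basu, O.-A.~Maillard and T.~Mathieu.
Bandits corrupted by nature: Lower bounds on regret and robust optimistic
algorithm. arXiv:2203.03186, 2022.

\bibitem[Burnetas and Katehakis(1996)]{BK}
A.~N.~Burnetas and M.~N.~Katehakis.
Optimal adaptive policies for sequential allocation problems.
\emph{Adv.\ Appl.\ Math.}, 17:122--142, 1996.

\bibitem[Capp\'e et~al.(2013)]{Cappe}
O.~Capp\'e, A.~Garivier, O.-A.~Maillard, R.~Munos and G.~Stoltz.
Kullback--Leibler upper confidence bounds for optimal sequential allocation.
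\emph{Ann.\ Statist.}, 41:1516--1541, 2013.

\bibitem[Fan and Glynn(2025)]{FG}
L.~Fan and P.~W.~Glynn. The fragility of optimized bandit algorithms.
\emph{Oper.\ Res.}, 73:3173--3198, 2025.

\bibitem[Honda and Takemura(2015)]{HT}
J.~Honda and A.~Takemura.
Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards.
\emph{JMLR}, 16:3721--3756, 2015.

\bibitem[Huber(1965)]{Huber65}
P.~J.~Huber. A robust version of the probability ratio test.
\emph{Ann.\ Math.\ Statist.}, 36:1753--1758, 1965.

\bibitem[Huber(1968)]{Huber68}
P.~J.~Huber. Robust confidence limits.
\emph{Z.\ Wahrsch.\ Verw.\ Gebiete}, 10:269--278, 1968.

\bibitem[Jin and Zhou(2026)]{JZ}
T.~Jin and H.~Zhou.
Asymptotically optimal Gaussian bandits with adaptive corruption.
arXiv:2612.50118, 2026.

\bibitem[Lai and Robbins(1985)]{LR}
T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules.
\emph{Adv.\ Appl.\ Math.}, 6:4--22, 1985.

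\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem[Niss and Tewari(2019)]{NT}
L.~Niss and A.~Tewari.
What you see may not be what you get: UCB bandit algorithms robust to
$\varepsilon$-contamination. arXiv:1910.05625, 2019.

\bibitem[Ramdas(2026)]{Ramdas}
A.~Ramdas.
Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic
e-values. arXiv:2612.15875, 2026.

\bibitem[Saha and Ramdas(2024)]{SR24}
A.~Saha and A.~Ramdas.
Huber-robust likelihood ratio tests for composite nulls and alternatives.
arXiv:2408.14015, 2024.

\bibitem[Saha and Ramdas(2026)]{SR26}
A.~Saha and A.~Ramdas.
Beyond least-favorable distribution pairs: asymptotically instance-optimal robust
hypothesis testing. arXiv:2611.02130, 2026.

\bibitem[Wald(1945)]{Wald}
A.~Wald. Sequential tests of statistical hypotheses.
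\emph{Ann.\ Math.\ Statist.}, 16:117--186, 1945.

\bibitem[Wang and Ramdas(2023)]{WR}
H.~Wang and A.~Ramdas. Huber-robust confidence sequences. arXiv:2301.09573, 2023.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:lower}: Lower bounds and the clipped score}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $P,Q\in\cP(\R)^K$ be vectors of observation laws that agree outside arm $a$. We
first recall the classical implication
\begin{equation}\label{eq:com}
\begin{gathered}
\E_P[N_a(T)]+\E_Q[T-N_a(T)]=o(T^\alpha)\ \text{ for all }\alpha>0\\
\Longrightarrow\quad
\liminf_{T\to\infty}\frac{\E_P[N_a(T)]}{\log T}\ge\frac1{\KL(P_a,Q_a)}.
\end{gathered}
\end{equation}
We may assume that $\KL(P_a,Q_a)<\infty$. By the chain rule, the laws of the
history satisfy $\KL(\P_P,\P_Q)=\E_P[N_a(T)]\,\KL(P_a,Q_a)$. The Bretagnolle--Huber
inequality states that $\P_P(E)+\P_Q(E^c)\ge\frac12e^{-\KL(\P_P,\P_Q)}$ for every
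event $E$. For these two facts see \citet[Lemma~15.1 and Theorem~14.2]{LS}. With
$E=\{N_a(T)\ge T/2\}$, Markov's inequality gives
\[
\tfrac12e^{-\E_P[N_a(T)]\,\KL(P_a,Q_a)}
\le\tfrac2T\big(\E_P[N_a(T)]+\E_Q[T-N_a(T)]\big)=o(T^{\alpha-1}).
\]
This forces $\KL(P_a,Q_a)>0$. Taking logarithms and letting $\alpha\downarrow0$
proves \eqref{eq:com}.

Now fix $\kappa\in\cL$ with $m(\kappa)>m^*$, and $H,H'\in\cP(\R)$. Take
$P_a=\mu_a\corby H$, $Q_a=\kappa\corby H'$, and
$P_i=Q_i=\mu_i\corby\mu_i$ for $i\ne a$. Arm $a$ is suboptimal in $\mu$, and becomes
the unique optimal arm when $\mu_a$ is replaced by $\kappa$. So a uniformly-good
algorithm satisfies the premise of \eqref{eq:com}. Optimising over $\kappa$, $H$ and
$H'$ completes the proof. \qed

\begin{remark}[Strict inequality is needed]\label{rem:strict}
Let $K=2$, and let $\cL$ consist of the point masses at $0$ and $1$. Stay on an arm
until, within the current visit, the observations different from $1$ outnumber those
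equal to $1$, and then switch. By comparison with a biased random walk, a visit to an
arm of mean $0$ has expected length at most $1/(1-2\varepsilon)$. A visit to an arm
of mean $1$ ends with probability at most $\varepsilon/(1-\varepsilon)<1$. The regret
is therefore bounded. Yet the infimum over $m(\kappa)\ge1$ is finite, and would
predict logarithmic regret.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

Let $f=\varphi(\cdot+d)$ and $g=\varphi$. For $c\in[0,1]$, Huber's pair is
\[
p=(1-\varepsilon)\max(f,cg),\qquad q=(1-\varepsilon)\max(g,cf).
\]
The reflection $x\mapsto-d-x$ exchanges $p$ and $q$, so they have the same integral.
This integral is continuous in $c$. It equals $1-\varepsilon<1$ at $c=0$, and
$2(1-\varepsilon)\Phi(d/2)>1$ at $c=1$. Fix $c\in(0,1)$ at which it equals $1$, and
put $b_d=\log(1/c)$. Since $1\le(1-\varepsilon)(1+c)$, we have $b_d\le B$. The ratio
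$p/q$ is $f/g$ clipped to $[c,1/c]$, so $\ell_d=\log(p/q)$.

The function $q-(1-\varepsilon)g$ is non-negative, has integral $\varepsilon$, and
vanishes unless $\ell_d=b_d$. Likewise, $p-(1-\varepsilon)f$ is non-negative, has
integral $\varepsilon$, and vanishes unless $\ell_d=-b_d$. Hence $q\in\cB(0)$ and
$p\in\cB(-d)$, and for all $Q\in\cB(0)$ and $P\in\cB(-d)$,
\begin{align}
\E_Q[e^{\ell_d}]&\le(1-\varepsilon)\int e^{\ell_d}g+\varepsilon e^{b_d}
=\int e^{\ell_d}q=1,\notag\\
\E_P[\ell_d]&\ge(1-\varepsilon)\int\ell_d\,f-\varepsilon b_d
=\int\ell_d\,p=\KL(p,q)\ge k(d).\label{eq:drift}
\end{align}
The first line is (a).

If $X$ has its law in $\cB(-\Delta)$, then $X+\Delta-d$ has its law in $\cB(-d)$. As
$\ell_d$ is non-increasing and $d$-Lipschitz,
$\ell_d(X)\ge\ell_d(X+\Delta-d)-d\,(d-\Delta)_+$. So \eqref{eq:drift} gives (b).

Finally, for any $P$ and any $Q\in\cB(0)$, Jensen's inequality and (a) give
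\[
\KL(P,Q)\ge\E_P[\ell_d]-\log\E_Q[e^{\ell_d}]\ge\E_P[\ell_d].
\]
With (b), this is the first claim of (c). With \eqref{eq:drift}, it gives
$k(d)\ge\KL(p,q)>0$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:gauss}

Fix $d>\Delta_a$. Form $\nu$ from $\mu$ by raising the mean of arm $a$ to
$m_a+d>m^*$ and lowering every optimal mean to $m^*-\Dmin$. In $\nu$, all arms other
than $a$ have mean at most $m^*-\Dmin$. So $\nu$ is separated, and $a$ is its unique
optimal arm.

For each arm $i$ that is optimal in $\mu$, let $P_i=Q_i$ have the density
\eqref{eq:common} with $y=m^*$. For the other arms $i\ne a$, let $P_i=Q_i=\mu_i$.
Take any $P_a\in\cB(m_a)$ and $Q_a\in\cB(m_a+d)$. Then $P$ is a corruption of $\mu$
and $Q$ is a corruption of $\nu$, so \eqref{eq:com} applies. Optimising over $P_a$
and $Q_a$ gives the lower bound $1/k(d)$. By Lemma~\ref{lem:score}(c),
$k(d)\le k(\Delta_a)+d\,(d-\Delta_a)$. Let $d\downarrow\Delta_a$. \qed

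\section{Proof of Theorem~\ref{th:upper}: Regret upper bound}\label{app:upper}

Let arm $1$ be optimal. Let $\cF_n$ be generated by the algorithm's internal
randomness and the first $n$ observations. Then $A_n$ is $\cF_{n-1}$-measurable, and
the law of $X_n$ given $\cF_{n-1}$ lies in $\cB(m_{A_n})$.

\medskip\noindent\textbf{The best arm is rarely underestimated.}
Call round $n$ \emph{bad} if $U_1(n-1)\le m^*$, and let $Z$ be the number of bad
rounds. By Lemma~\ref{lem:score}(a) and successive conditioning,
$\E[\exp S_{1,n-1}(m^*,d')]\le1$ for each $d'\in D$. By \eqref{eq:dual}, Markov's
inequality and a union bound, each round is bad with probability at most
$|D|e^{-\beta}=1/T$. Hence $\E[Z]\le1$.

\medskip\noindent\textbf{The score of arm $a$ is capped.}
Fix $d\in D$ with $d\le\Delta_a$, and write $S_n=S_{a,n}(m^*,d)$. This process
starts at $0$, moves only when $a$ is pulled, and moves by at most $B$. If $a$ is
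pulled in a round $n$ that is not bad, then $U_a(n-1)\ge U_1(n-1)>m^*$. By
\eqref{eq:dual} we get $S_{n-1}<\beta$, and so $S_n\le\beta+B$. After the last such
round, or from the start if there is none, the process moves only in bad rounds.
Therefore, on every path,
\[
S_T\le\beta+B+BZ.
\]

\noindent\textbf{Each pull raises the score on average.}
Given $\cF_{n-1}$, on $\{A_n=a\}$, the law of $X_n-m^*$ lies in $\cB(-\Delta_a)$. So
Lemma~\ref{lem:score}(b) gives
$\E[S_n-S_{n-1}\mid\cF_{n-1}]\ge k(d)\mathbf 1\{A_n=a\}$. Summing over $n$,
\[
k(d)\,\E[N_a(T)]\le\E[S_T]\le\beta+2B,
\]
which is \eqref{eq:main}.

For \eqref{eq:main2}, the condition on $J$ ensures that
$j=\lfloor J(\Delta_a-\Dmin)\rfloor$ lies in $\{1,\dots,J^2\}$. Then $d=\Dmin+j/J$
belongs to $D\cap[\Delta_a-1/J,\Delta_a]$, and Lemma~\ref{lem:score}(c) gives
$k(d)\ge k(\Delta_a)-\Delta_a/J>0$. \qed

\section{Proofs for Section~\ref{sec:crimed}: The median-based index}

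\subsection{Proof of Proposition~\ref{prop:counter}: Polynomial regret}
\label{app:counter}

\noindent\textbf{Two exponents.}
For $d>\Dmin$, let $\theta=(1-\varepsilon)\Phi(d/2)>\frac12$. The half-line
$(-\infty,-d/2]$ has probability at least $\theta$ under every member of $\cB(-d)$,
and at most $1-\theta$ under every member of $\cB(0)$. By data processing and the
monotonicity of the Bernoulli divergence,
$k(d)\ge(2\theta-1)\log\frac\theta{1-\theta}$. Hence
\begin{equation}\label{eq:kinf}
\liminf_{d\to\infty}k(d)\ge k_\infty.
\end{equation}
Since $N_a(T)\ge\Nmin$, this already proves (b).

For (a), put $u=1-2\varepsilon$ and
$\rho=-\frac12\log(4\varepsilon(1-\varepsilon))$. Then
\[
k_\infty=u\log\frac{1+u}{1-u}=\sum_{j\ge1}\frac{2u^{2j}}{2j-1}
>\sum_{j\ge1}\frac{u^{2j}}{j}=-\log(1-u^2)=2\rho.
\]
Fix $\lambda\in(2\rho,k_\infty)$. By \eqref{eq:kinf}, there is $d>0$ such that
$k\ge\lambda$ on $[d,\infty)$.

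\medskip\noindent\textbf{The corruption.}
Take $H_a=\mu_a$ for $a\ne1$. The empirical medians of an i.i.d.\ sequence from
$\mu_2$ converge almost surely. So there is $z\in\R$ such that, with probability at
least $\frac12$, all of them are at least $z$. Let $H_1$ be the point mass at $z-d$.
None of these choices depends on $T$. We draw the observations of the arms in
advance, as independent i.i.d.\ sequences. Let $E_2$ be the event that all empirical
medians of arm $2$ are at least $z$.

\medskip\noindent\textbf{The best arm is abandoned.}
Let $t=2s-1$ be the least odd integer exceeding $(\log T)/\lambda$. Since
$1/\lambda>1/k_\infty$, we have $\Nmin\le t\le T/2$ for large $T$. Let $E_1$ be the
event that exactly $s$ of the first $t$ observations of arm $1$ are corrupted. It is
independent of $E_2$, and
\[
\P(E_1)=\binom ts\varepsilon^s(1-\varepsilon)^{s-1}
\ge\frac{2^t}{t+1}\big(\varepsilon(1-\varepsilon)\big)^s
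=\frac{e^{-\rho(t+1)}}{2(t+1)}=T^{-\rho/\lambda-o(1)}.
\]
On $E_1\cap E_2$, consider any round after the forced exploration in which $N_1=t$.
Then $\Med_1=z-d$ and $\Med_*\ge z$. So arm $1$ is not the leader, and
$N_1\,k(\Med_*-\Med_1+\Dmin)\ge t\lambda>\log T$. By \eqref{eq:rule}, it is not
pulled. Thus $N_1(T)\le t$ on $E_1\cap E_2$, and
\[
\sum_{a\ne1}\E[N_a(T)]\ge\frac T2\,\P(E_1)\,\P(E_2)\ge T^{1-\rho/\lambda-o(1)}.
\]
Since $\rho/\lambda<\frac12$, this exceeds $\sqrt T$ for all large $T$. \qed

\subsection{Proof of Proposition~\ref{prop:repair}: Longer exploration}
\label{app:repair}

Let arm $1$ be optimal, and put $r=\Dmin/2+\delta$. Draw the rewards and the
corruption indicators of each arm in advance. Call a pull of $a$ a success if it is
uncorrupted and its reward is at most $m_a+r$. Call a pull of $1$ a success if it is
uncorrupted and its reward is at least $m^*-r$. Whatever the corruption
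distributions, the successes of each arm are i.i.d.\ with probability
$\frac12+\gamma$.

For $\Nmin\le t\le T$, Hoeffding's inequality bounds the probability of at most $t/2$
successes in $t$ pulls by $e^{-2t\gamma^2}\le T^{-2}$. So, outside an event of
probability at most $2/T$, we have $\Med_a\le m_a+r$ and $\Med_1\ge m^*-r$ in every
round after the forced exploration. Then
\[
\Med_*-\Med_a+\Dmin\ge\Delta_a-2\delta>\Dmin,
\]
so $a$ is not the leader. By \eqref{eq:rule} and Lemma~\ref{lem:score}(c), it is
pulled only while $N_a\le\log T/(k(\Delta_a)-2\delta\Delta_a)$. As $\Nmin\ge1$, this
gives $N_a(T)\le\Nmin+\log T/(k(\Delta_a)-2\delta\Delta_a)$. The exceptional event
adds at most $2$ to the expectation. \qed

\end{document}
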